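# Network Regression and Centrality Estimation under Arbitrary Within-Reporter Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centralities are routinely computed from reported networks and used as regressors. The theory for this practice mostly treats edge errors as independent, although a whole row of the adjacency matrix often comes from one reporter. We let each reporter's errors have an arbitrary unknown covariance and be correlated with that reporter's outcome. We assume that reporters are independent and unbiased, with finite variances, and that the true network has a spectral gap and no dominant entries. In this model, hub and authority centralities can be impossible to estimate even when the usual noise-to-signal ratio $\kappa$ is of order $1/n$. Yet the leading left eigenvector of the raw matrix estimates eigenvector centrality with mean squared error $O(\kappa)$, as under independent noise, even when the noise exceeds the signal in operator norm. For $\kappa\to0$ we estimate the network effect at the minimax rate and, under Lindeberg and nondegeneracy conditions, give a valid confidence interval without modeling the covariance. Finally, for equal variances, bounded moments and vanishing average correlation, the squared cosine between the estimated and true centralities tends to $1-\kappa$ for every fixed $\kappa<1$.

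*Keywords:* Eigenvector centrality, Hub centrality, Dependent measurement error, Network effect, Spectral radius

## 1 Introduction

A common way to measure a network effect is to compute a centrality from an observed network and regress an outcome on it. Cai et al. (2021) studied this two-stage procedure for hub and authority centralities and proposed a supervised alternative, SuperCENT. They set two goals:

- **(G1)** recover the centrality from a noisy network;
- **(G2)** estimate its effect on the outcome, with valid inference.

Their theory takes the edge errors to be independent, Gaussian and independent of the outcome. They leave dependence with unknown covariance open.

Such dependence is built into the way networks are collected. One respondent names many friends and another few. One customs office under-records a whole group of trading partners. The same respondent often reports the outcome too. Errors of this kind can have low rank and be as large as the true network, so perturbation bounds based on the operator norm give nothing.

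We study (G1) and (G2) with no model for the dependence within a reporter. Let $\lambda$ be the leading eigenvalue of the true network, let $\sigma^2$ bound the edge variances, and put $\kappa=n\sigma^2/\lambda^2$. Let $\tau\sigma^2$ bound the norm of each reporter's covariance matrix. Thus $\tau=1$ covers independent errors and $\tau=n$ is no restriction. Throughout, reporters are independent and unbiased, and the true network has entries $O(\lambda/n)$ and a relative spectral gap. Its rank is arbitrary. There are four contributions.

First, the leading left eigenvector of the observed matrix has mean squared error $O(\kappa)$ for every $\tau$. The bound holds in finite samples, needs only second moments and has no logarithmic factor.

Second, the choice of centrality matters. If $\kappa\tau$ is bounded away from zero, no method, supervised or not, is uniformly consistent for the hub centrality, the authority centrality or the hub effect. Under unrestricted dependence, eigenvector centrality therefore tolerates a noise variance larger by a factor of order at least $n$.

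Third, when $\kappa\to0$, however slowly, we estimate the effect of eigenvector centrality at the minimax rate $\{(1+\kappa\tau)/n\}^{1/2}$. Under Lindeberg and nondegeneracy conditions we also obtain a valid confidence interval. Neither construction uses $\sigma$, $\tau$ or the rank.

Fourth, we treat noise that does not vanish. With bounded moments and $\tau=o(n)$, the spectral radius of the noise is at most $(1+o_P(1))\sigma\sqrt n$. Neither the constant nor the condition on $\tau$ can be improved. For equal variances this gives the exact limiting error for all $\kappa<1$.

The work relates to three strands of literature. In network regression, Le and Li (2022) and Y. Cai (2022) study inference with noisy networks. The latter shows that, with independent undirected edges, regression on eigenvector centrality can fail even when degrees diverge. Hayes and Levin (2026) and Li, de Paula and Wang (2026) estimate spillovers after denoising the network through low-rank structure. Agterberg et al. (2022) allow within-row dependence in singular vector estimation when the signal dominates the noise.

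The idea that eigenvectors of an asymmetric matrix can outperform singular vectors is due to Chen, Cheng and Fan (2021); see also Cheng, Wei and Chen (2021). They assume independent entries and noise that is small in operator norm. Tao (2013) and Bordenave, Coste and Nadakuditi (2023) obtain sharp thresholds, again for independent entries.

In random matrix theory, Alt and Krüger (2021) treat entries whose correlations decay with distance. Bordenave, Chafaï and García-Zelada (2022) control the spectral radius of an i.i.d. matrix through the orthogonality of its principal minors, and Hachem and Louvaris (2025) extend this to variance profiles. We take the method of minors from them. Orthogonality needs only independent rows, and the van der Waerden permanent inequality shows that dependence within rows inflates the variance bound by at most a factor $e$ per row. Eliminating the rows in many small blocks then removes that factor and gives the sharp radius.

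Section 2 introduces the framework, Section 3 the estimators and Section 4 the theory. Section 5 concludes. All proofs are in the Supplement.

## 2 A framework with dependent reports

### 2.1 Set-up and background

We observe an adjacency matrix $A\in\mathbb R^{n\times n}$, a fixed design $X\in\mathbb R^{n\times p}$ and an outcome $y\in\mathbb R^n$. Row $i$ of $A$ is reported by node $i$. The true network $A_0=\mathbb EA$ is nonnegative, with Perron eigenvalue $\lambda>0$.

The hub and authority centralities $u,v$ are the leading left and right singular vectors of $A_0$ (Kleinberg, 1999). The *eigenvector centrality* $c\ge0$ solves
$$A_0^\top c=\lambda c,$$
so a node is central when central nodes point to it. All three vectors have length $\sqrt n$. If $A_0$ has rank one, then $c=v$. If the true relation is undirected and each side reports it separately, then $c=u=v$.

### 2.2 The model

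We consider
$$A=A_0+E,\qquad y=X\beta_x+c\,\beta_c+\epsilon. \tag{1}$$
Write $E_i$ for row $i$ of $E$, viewed as a column vector. The pairs $(E_i,\epsilon_i)$ are independent with mean zero. Their laws are unknown and may differ across $i$. Let $\sigma>0$ and $\tau\in[1,n]$ satisfy
$$\operatorname{Var}(E_{ij})\le\sigma^2,\qquad \|\operatorname{Cov}(E_i)\|\le\tau\sigma^2,\qquad\text{and put}\quad \kappa=\frac{n\sigma^2}{\lambda^2}. \tag{2}$$
Here $\|\cdot\|$ is the Euclidean or operator norm. For $A_0=d\,uv^\top$ with $u^\top v\asymp n$, our $\kappa$ has the order of the ratio $\sigma^2/(d^2n)$ of Cai et al. (2021).

As an example, give reporter $i$ a bounded random propensity $\alpha_i$ with mean one and fixed positive variance. Given $\alpha_i$, let that reporter name each $j$ independently with probability $\alpha_iA_{0,ij}$. If $A_{0,ij}\asymp\lambda/n$ and $\lambda\ge1$, then $\kappa\asymp1/\lambda$ and $\tau\asymp\lambda$. Thus $\kappa\tau\asymp1$ at every density.

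## 3 Methodology

### 3.1 The centrality estimator

Let $\hat c$ be the left eigenvector of $A$ for its eigenvalue of largest modulus. The matrix is not symmetrized, trimmed or regularized. Here and below, an estimator takes an arbitrary value if its definition fails, for example if that eigenvalue is not real and simple.

### 3.2 The network effect

Regressing $y$ on $\hat c$ can incur an attenuation bias of order $\kappa$, which may exceed $n^{-1/2}$. We remove it by computing the centrality of every node from several disjoint groups of reporters. Let $P_X$ project onto the columns of $X$, and let $M=I-P_X$.

**Algorithm 1.** Fix an integer $J\ge3$. Group indices are taken modulo $J$.

1. Assign the nodes independently and uniformly to $J$ groups. Put $w_i^{(j)}=J$ if node $i$ is in group $j$, and $w_i^{(j)}=0$ otherwise.
2. Let $x_j$ be the leading left eigenvector of $\operatorname{diag}(w^{(j)})A$, signed to have nonnegative sum. Rescale it to
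$$\hat c_j=x_j\left\{\frac{n\,\langle x_{j+1},x_{j+2}\rangle}{\langle x_j,x_{j+1}\rangle\langle x_j,x_{j+2}\rangle}\right\}^{1/2}.$$
3. Put $\hat\beta_j=\hat c_j^\top My/(n-\|P_X\hat c_j\|^2)$ and $\hat\beta_c=J^{-1}\sum_j\hat\beta_j$.
4. With $\hat\epsilon=M(y-\hat c_2\hat\beta_c)$, put
$$\theta_j=\hat\beta_j+\frac{\sum_i(w_i^{(j)}-1)(M\hat c_1)_i\,\hat\epsilon_i}{\hat c_1^\top M\hat c_2},\qquad \hat s^2=\frac{\sum_j(\theta_j-\hat\beta_c)^2}{J(J-1)}.$$
5. Report the interval $\hat\beta_c\pm t_{J-1,1-\alpha/2}\,\hat s$.

Step 2 uses the triad formula of factor analysis (Spearman, 1927). The splitting is in the spirit of Angrist and Krueger (1995), and the group $t$ interval is in that of Ibragimov and Müller (2010).

## 4 Theoretical properties

Fix constants $L\ge1$ and $g\in(0,1/2]$.

**Assumption 1.** We have $0\le A_{0,ij}\le L\lambda/n$. The eigenvalue $\lambda$ is algebraically simple, and all other eigenvalues have modulus at most $(1-g)\lambda$.

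**Assumption 2.** The pairs $(E_i,\epsilon_i)$ are independent with mean zero, (2) holds, and $\operatorname{Var}(\epsilon_i)\le L$.

**Assumption 3.** The regression in (1) holds, with $p$, $|\beta_c|$ and $\|Mc\|_\infty$ at most $L$, and $c^\top Mc\ge n/L$.

**Theorem 1** (Centrality). *Under Assumptions 1–2, for every $n$ and every $\tau$,*
$$\mathbb E\sin^2\angle(\hat c,c)\le C\kappa,$$
*where $C$ depends only on $L$ and $g$.*

**Remark 1** (Noise larger than signal). If $E=\sigma\xi\mathbf 1^\top$ with independent signs $\xi_i$, then $\|E\|=\lambda\sqrt{n\kappa}$, while $\|A_0\|\le L\lambda$. So $\hat c$ can be consistent when the noise exceeds the signal by any factor $o(\sqrt n)$.

**Remark 2** (Sparse surveys). Binary reports have $\operatorname{Var}(E_{ij})\le A_{0,ij}$, so we may take $\kappa=L/\lambda$. Consistency then holds whenever $\lambda\to\infty$. This includes designs in which each respondent names a prescribed number of contacts.

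For the lower bounds, let $\mathcal M(\kappa,\tau)$ be the class of models satisfying Assumptions 1–2 with the given $\kappa$ and $\tau$, with $g=1/2$ and with $L$ a large absolute constant. Take $n$ even and $\kappa\le1$.

**Theorem 2** (Lower bounds). *Estimators may use all of $(A,X,y)$.*

*(a) There is an absolute constant $a_0>0$ with the following properties. Every estimator of $c$ has $\sin^2$ risk at least $a_0\kappa$ somewhere in $\mathcal M(\kappa,n)$. Every estimator of $\beta_c$ errs by at least $a_0\{(1+\kappa\tau)/n\}^{1/2}$, with probability at least $a_0$, in some model of $\mathcal M(\kappa,\tau)$ satisfying Assumption 3.*

*(b) Suppose $\liminf\kappa\tau>0$ and the outcome follows $y=X\beta_x+u\beta_u+v\beta_v+\epsilon$. Then none of $u$, $v$ (in angle) and $\beta_u$ has a uniformly consistent estimator over $\mathcal M(\kappa,\tau)$. This holds already in rank one for $u$ and $\beta_u$, and in rank at most two for $v$.*

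To state the result for (G2), define
$$q=\sum_{k\ge0}\Big(\frac{A_0}{\lambda}\Big)^k\Big(c-\frac{nMc}{c^\top Mc}\Big),\qquad \psi_i=\frac{(Mc)_i\,\epsilon_i}{c^\top Mc}+\frac{\beta_c\,c_i}{n\lambda}E_i^\top q,\qquad s_n^2=\sum_i\operatorname{Var}(\psi_i).$$
The series converges because the vector in parentheses is orthogonal to $c$. Also put
$$\kappa_*=\kappa+1/n,\qquad \omega_*=(1+\kappa\tau)/n,\qquad \varrho=(\kappa_*\omega_*)^{1/2}.$$

**Theorem 3** (Network effect). *Suppose Assumptions 1–3 hold, $J$ is fixed and $\kappa\to0$. Then*
$$\hat\beta_c-\beta_c=\sum_i\psi_i+O_P(\varrho)=O_P(\omega_*^{1/2}),\qquad \hat s=O_P(\omega_*^{1/2}).$$
*Suppose also that $s_n/\varrho\to\infty$ and that the $\psi_i$ satisfy Lindeberg's condition. Then $(\hat\beta_c-\beta_c)/s_n\Rightarrow N(0,1)$, and the interval of Algorithm 1 has asymptotic coverage at least $1-\alpha$. The coverage tends to exactly $1-\alpha$ if $A_0$ has rank one or $\beta_c=0$.*

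**Remark 3** (Root-$n$ inference). The additional conditions hold if $\kappa\tau=O(1)$, $\liminf ns_n^2>0$ and the $n\psi_i$ have bounded third absolute moments. When $\kappa\to0$ and $\kappa\tau\asymp1$, as in the example of Section 2.2 with growing degrees, $\beta_c$ is estimable at rate $n^{-1/2}$. In the same regime $\beta_u$ has no uniformly consistent estimator.

The last result concerns nonvanishing $\kappa$. Write $\rho(E)$ for the spectral radius.

**Theorem 4** (Sharp limits). *Suppose Assumption 2 holds, $\tau=o(n)$, and $\mathbb E|E_{ij}/\sigma|^k\le\mu_k$ for every $k$, with $\mu_k$ independent of $n$.*

*(a) We have $\rho(E)\le(1+o_P(1))\,\sigma\sqrt n$.*

*(b) Suppose also that Assumption 1 holds, all $E_{ij}$ have variance $\sigma^2$, and $\kappa\in(0,1)$ is fixed. Then the leading eigenvalue $\hat\lambda$ of $A$ is real and simple with probability tending to one, and*
$$\hat\lambda/\lambda\overset{P}{\to}1,\qquad \cos^2\angle(\hat c,c)\overset{P}{\to}1-\kappa.$$

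**Remark 4** (Sharpness). By the circular law, i.i.d. Gaussian entries attain the bound in (a). If $\tau=an$ with $a>0$ fixed, take $E=\sqrt a\,\sigma\xi\mathbf 1^\top$ with $\xi$ standard normal. This matrix has an eigenvalue distributed as $N(0,a\sigma^2n)$, so (a) fails.

## 5 Conclusion and discussion

When errors are dependent within reporters, spectral centralities that look interchangeable behave very differently. Hub and authority centralities come from $A_0A_0^\top$ and $A_0^\top A_0$, where a reporter's error can pass for signal. The minors of $A$ use each reporter at most once and remain unbiased, which protects the left eigenvector. For an undirected relation reported by both sides, the results support using the raw asymmetric matrix.

The theory does not cover errors shared across reporters or networks with dominant entries. The moment condition in Theorem 4 excludes sparse binary networks, although Theorems 1 and 3 allow them. Inference for fixed $\kappa$ under dependence remains open, as does the gain from supervision when $\kappa\ge1$.

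---

# Supplement

Section S1 states two propositions, and Section S2 derives the theorems from them. Section S3 proves the propositions, using the technical lemmas of Section S4.

## S1 Notation and additional results

Put $B=A_0/\lambda$, $F=E/\lambda$, $\varphi=c/\sqrt n$ and $\omega=\kappa\tau/n$. Then
$$0\le B_{ij}\le L/n,\qquad \mathbb EF_{ij}^2\le\kappa/n,\qquad \|\operatorname{Cov}(F_i)\|\le\omega.$$
Since $\varphi^\top B=\varphi^\top$, we have $0\le\varphi_j\le L/\sqrt n$, and hence $\mathbf 1^\top\varphi\ge\sqrt n/L$. Define
$$\Omega=\{z\in\mathbb C:|z|\ge1-2g/3,\ |z-1|\ge g/3\}.$$
The symbol $\oint$ means $(2\pi\mathrm i)^{-1}$ times the integral over $|z-1|=g/3$. Let $R(z)=(z-B)^{-1}$ and $Q=\oint R(z)(z-1)^{-1}dz$. If $\varphi^\top b=0$, then $R(z)b$ is analytic at $1$ and $Qb=\sum_{k\ge0}B^kb$.

For random variables, $\|\cdot\|_r$ is the $L^r$ norm. For a matrix $Z$, the matrix $Z_T$ is obtained by setting the rows outside $T$ to zero, and $Z_{ST}$ is a submatrix.

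**Proposition S1.** *Under Assumptions 1–2 there is an event $\mathcal E$, determined by $F$ and of probability at least $1-C\kappa$, on which $B+F$ has exactly one eigenvalue in $|z-1|<g/3$ and all others in $|z|<1-2g/3$. On $\mathcal E$, define $\Delta$ by*
$$(\varphi+\Delta)^\top=\oint\varphi^\top(z-B-F)^{-1}dz,$$
*so that $\varphi+\Delta$ is a multiple of $\hat c$. Put $\Delta=0$ off $\mathcal E$. Then $\|Q\|\le C$ and:*

*(a) $\mathbb E\|\Delta\|^2\le C\kappa$;*

*(b) $\mathbb E\,|\Delta^\top b-\varphi^\top FQb|\,1_{\mathcal E}\le C\sqrt{\kappa\omega}\,\|b\|$ for deterministic $b$;*

*(c) $\mathbb E|\Delta^\top\zeta|\le C(\kappa\,\mathbb E\|\zeta\|^2/n)^{1/2}$ if the pairs $(F_i,\zeta_i)$ are independent with mean zero.*

*The constant $C$ depends only on $L$ and $g$.*

Since $\operatorname{Var}(\varphi^\top FQb)\le C\omega\|b\|^2$, part (b) gives $\Delta^\top b=O_P(\sqrt\omega)\|b\|$ when $\kappa\to0$.

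**Proposition S2.** *Under the conditions of Theorem 4(a), let $Z=E/(\sigma\sqrt n)$, and let $B$ be any deterministic matrix with $|B_{ij}|\le L/n$. For every $r\in(0,1)$,*
$$\mathbb P\{\rho(Z)<1/r\}\to1,\qquad \sup_{k\ge0}r^k\|BZ^k\|_F=O_P(1).$$

## S2 Proofs of the theorems

### S2.1 Proof of Theorem 1

On $\mathcal E$ we have $\sin\angle(\hat c,c)\le\|\Delta\|$. Off $\mathcal E$ the loss is at most one. Apply Proposition S1(a). ∎

### S2.2 Proof of Theorem 2

Let $h$ have $n/2$ entries equal to $1$ and $n/2$ equal to $-1$. Take $X=\mathbf 1$.

**(a)** Take
$$A_0=\mathbf 1(\mathbf 1+ah)^\top/n,\qquad E_i=\sqrt{\omega/n}\,\xi_ih,\qquad y=h+\epsilon,$$
where all $\xi_i,\epsilon_i$ are independent standard normals. Then $\lambda=1$, $c\propto\mathbf 1+ah$ and $\beta_c=\sqrt{1+a^2}/a$. Condition (2) holds because $\omega\le\kappa$.

The laws for $a=1/2$ and $a=1/2+\sqrt\omega/4$ have Kullback–Leibler divergence $1/32$. Their centralities differ in angle by order $\sqrt\omega$, and their effects differ by the same order. Le Cam's two-point bound gives the rate $\sqrt\omega$ for both, and $\omega=\kappa$ when $\tau=n$.

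Next keep $a=1/2$ and replace $\mathbb Ey$ by $(1+n^{-1/2})h$. The divergence is $1/2$, which gives the rate $n^{-1/2}$ for $\beta_c$.

**(b)** We generate the same data from two different random models. Each lies in $\mathcal M(\kappa,\tau)$ with probability tending to one, and their parameters stay a positive distance apart. No estimator can be consistent for both.

Let $\xi,\xi'$ be independent vectors of independent fair signs. Fix $a\in(0,1/2]$ with $3a^2<\liminf\kappa\tau$. Since $\kappa\tau\le\kappa n$, this ensures (2) in the constructions below.

For the authority, put $f=(\mathbf 1+h)/2$ and $A=(\mathbf 1\mathbf 1^\top+a\xi f^\top)/n$, and let $y$ be independent noise.

- In the first model, $A_0=\mathbf 1\mathbf 1^\top/n$ and $v=\mathbf 1$.
- In the second, condition on $\xi$, so that $A_0=A$ and $E=0$. The leading eigenvalue is $1+o_P(1)$ and the others are $o_P(1)$.

In the orthonormal basis $(\mathbf 1,h)/\sqrt n$,
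$$A^\top A=\begin{pmatrix}1&0\\0&0\end{pmatrix}+\frac{a^2}{4}\begin{pmatrix}1&1\\1&1\end{pmatrix}+o_P(1).$$
The angle between the two authority vectors therefore tends to $\frac12\arctan(a^2/2)>0$.

For the hub, put
$$A=\{\mathbf 1+a(\xi+\xi')\}(\mathbf 1+h/2)^\top/n,\qquad y=\xi+\epsilon^0,$$
with $\epsilon^0$ independent and standard normal.

- In the first model, condition on $\xi$. Then $u\propto\mathbf 1+a\xi$, $\mathbb Ey=\xi$ and $\beta_u\to\sqrt{1+a^2}/a$.
- In the second, condition on $\xi+\xi'$. Then $E=0$, $u\propto\mathbf 1+a(\xi+\xi')$, $\mathbb Ey=(\xi+\xi')/2$ and $\beta_u\to\sqrt{1+2a^2}/(2a)$.

Both models have rank one and $\lambda\to1$. The two limits of $\beta_u$ differ, and the squared cosine between the two hubs tends to $(1+a^2)/(1+2a^2)<1$. ∎

### S2.3 Proof of Theorem 3

Note that $n^{-1}\le\omega_*\le\varrho\le\kappa_*$. For vectors, $O_P$ refers to the Euclidean norm.

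Write $\operatorname{diag}(w^{(j)})A/\lambda=B+F^{(j)}$, where
$$F_i^{(j)}=w_i^{(j)}F_i+(w_i^{(j)}-1)B_i.$$
These rows are independent with mean zero and covariance $J\operatorname{Cov}(F_i)+(J-1)B_iB_i^\top$. So Proposition S1 applies with $(C\kappa_*,C\omega_*)$ in place of $(\kappa,\omega)$. With probability tending to one, $x_j$ is a positive multiple of the resulting vector $\varphi+\Delta_j$.

**(1) Cross products.** Let $j\ne l$, and let $W$ be a matrix of bounded norm determined by the groups. We claim that
$$\Delta_j^\top W\Delta_l=O_P(\varrho). \tag{S1}$$

First apply Proposition S1 to $\operatorname{diag}(w^{(j)})B$, a perturbation of $B$ with noise ratio $O(1/n)$. With probability tending to one, this matrix satisfies Assumption 1 with constants $(2JL,g/3)$. Its unit Perron left eigenvector is $\varphi^{(j)}=\varphi+O_P(n^{-1/2})$.

Now condition on the groups and apply the proposition with this matrix as the mean. It shows that $x_j$ is a multiple of $\varphi^{(j)}+\Delta_j^0$, where $\Delta_j^0$ depends only on the reports of group $j$. Moreover, $\|\Delta_j^0\|=O_P(\sqrt\kappa)$, and $b^\top\Delta_j^0=O_P(\sqrt\omega)\|b\|$ for every $b$ determined by the groups and the other reports. Taking $b=W\Delta_l^0$ gives $\Delta_j^{0\top}W\Delta_l^0=O_P(\varrho)$.

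The vectors $\varphi+\Delta_j$ and $\varphi^{(j)}+\Delta_j^0$ are proportional, and each has inner product $1+O_P(\sqrt{\omega_*})$ with $\varphi$. Hence $\Delta_j-\Delta_j^0=O_P(\sqrt{\omega_*})$, and (S1) follows.

**(2) The point estimate.** By (S1), for $j\ne l$,
$$\langle\varphi+\Delta_j,\varphi+\Delta_l\rangle=1+\varphi^\top\Delta_j+\varphi^\top\Delta_l+O_P(\varrho).$$
Step 2 of the algorithm is invariant to positive rescaling of each $x_j$. Therefore
$$\hat c_j/\sqrt n=\varphi+\delta_j,\qquad \delta_j=(I-\varphi\varphi^\top)\Delta_j+O_P(\varrho).$$

Put $\eta=\epsilon/\sqrt n$ and $m=\varphi^\top M\varphi\ge1/L$. Let $\mathcal L$ be the span of $\varphi$ and the columns of $X$. The projections of $\eta$ and $\Delta_j$ on $\mathcal L$ are $O_P(n^{-1/2})$ and $O_P(\sqrt{\omega_*})$, respectively. Proposition S1(c) gives $\Delta_j^\top\eta=O_P(\varrho)$. It follows that
$$\hat c_j^\top My/n=\beta_c(m+\delta_j^\top M\varphi)+\varphi^\top M\eta+O_P(\varrho),$$
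$$1-\|P_X\hat c_j\|^2/n=m+2\delta_j^\top M\varphi+O_P(\varrho).$$
Let $b=\varphi-M\varphi/m$, so that $Qb=q/\sqrt n$ and $-\delta_j^\top M\varphi/m=\Delta_j^\top b+O_P(\varrho)$. Dividing the two displays and using Proposition S1(b),
$$\hat\beta_j-\beta_c=\varphi^\top M\eta/m+\beta_c\,\varphi^\top F^{(j)}Qb+O_P(\varrho). \tag{S2}$$
The $F^{(j)}$ average to $F$. Averaging (S2) therefore gives the stated expansion, and $s_n^2\le C\omega_*$ gives the rate.

**(3) The interval.** Let $W=\operatorname{diag}(w^{(j)}-1)$. For some $f,f'\in\mathcal L$ of size $O_P(\sqrt{\omega_*})$,
$$M\hat c_1/\sqrt n=M\varphi+\Delta_1+f+O_P(\varrho),\qquad \hat\epsilon/\sqrt n=\eta-\hat\beta_c\Delta_2+f'+O_P(\varrho).$$
Expand $(M\hat c_1)^\top W\hat\epsilon/n$. Every term other than $(M\varphi)^\top W\eta$ is $O_P(\varrho)$:

- For $\Delta_1^\top W\eta$ and $\Delta_2^\top WM\varphi$, use Proposition S1(c).
- For $\Delta_1^\top W\Delta_2$, use (S1).
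- For $f^\top W\eta$ and $f'^\top WM\varphi$, note that $W\eta$ and $WM\varphi$ have independent centered coordinates of variance $O(1/n)$. Their projections on $\mathcal L$ are thus $O_P(n^{-1/2})$.
- For the remaining terms, use the Cauchy–Schwarz inequality.

Also $\hat c_1^\top M\hat c_2/n=m+O_P(\sqrt{\omega_*})$. Combining these facts with (S2),
$$\theta_j-\beta_c=\sum_i\{w_i^{(j)}\psi_i+(w_i^{(j)}-1)\chi_i\}+O_P(\varrho),\qquad \chi_i=\beta_c\varphi_i(BQb)_i.$$
The $\chi_i$ are deterministic and $O(1/n)$. With $h_n^2=\sum_i\chi_i^2$, the vector of leading terms has covariance
$$Js_n^2I+h_n^2(JI-\mathbf 1\mathbf 1^\top).$$
This gives $\hat s=O_P(\sqrt{\omega_*})$.

Divide the average of this vector by $s_n$, and its deviations from the average by $(s_n^2+h_n^2)^{1/2}$. The two parts are uncorrelated. Lindeberg's theorem applies jointly, because the weights are bounded and $\max_i|\chi_i|\le C\varrho=o(s_n)$. Hence
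$$\Big(\frac{\hat\beta_c-\beta_c}{s_n},\ \frac{(J-1)\hat s^2}{s_n^2+h_n^2}\Big)$$
converges to an independent pair consisting of a standard normal and a chi-squared variable with $J-1$ degrees of freedom. The coverage is thus asymptotically at least $1-\alpha$, with equality if $h_n=0$. This is the case when $\beta_c=0$. It is also the case in rank one, where $\varphi^\top b=0$ implies $Bb=0$. ∎

### S2.4 Proof of Theorem 4

Part (a) is contained in Proposition S2. For (b), we have $F=\sqrt\kappa Z$. Decrease $g$ so that $1-g>\sqrt\kappa$.

Apply Lemma S4(b) to the rows and columns of $\sqrt nB$. For fixed $k\ge1$ and $l\ge0$, it gives
$$\|BF^kB\|_F=o_P(1),\qquad \|BF^l(BF^l)^\top-\kappa^lBB^\top\|_F=o_P(1).$$
Consequently
$$\|BF^kBF^l\|_F^2=\kappa^l\|BF^kB\|_F^2+o_P(1)\|BF^k\|_F^2=o_P(1).$$

For $z\in\Omega$ and $t\in[0,1]$, put
$$K=B(I-tF/z)^{-1}=B+\Xi,\qquad \Xi=\sum_{k\ge1}(t/z)^kBF^k.$$
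By Proposition S2, the inverse exists with probability tending to one, and the series is dominated by an $O_P(1)$ multiple of a geometric series. Hence $\|\Xi\|_F=O_P(1)$ and $\|\Xi K\|_F=o_P(1)$, uniformly in $z$ and $t$. Now
$$(I+\Xi/z)(z-K)=z-B-\Xi K/z,\qquad z-B-tF=(z-K)(I-tF/z).$$
By Lemma S3, the first identity shows that $(z-K)^{-1}$ exists and has norm $O_P(1)$, uniformly. The second then shows that $B+tF$ has no eigenvalue in $\Omega$ for any $t\in[0,1]$.

By continuity in $t$, the matrix $B+F$ has exactly one eigenvalue in $|z-1|<g/3$, and all others lie in $|z|<1-2g/3$. That eigenvalue is real, since the matrix is real. As $g$ can be arbitrarily small, $\hat\lambda/\lambda\to1$.

Take $t=1$, and let $x(z)^\top=\varphi^\top K=\varphi^\top(I-F/z)^{-1}$. Then $x^\top K=\varphi^\top(B+\Xi)K=x^\top+o_P(1)$. Hence, uniformly on the contour,
$$\varphi^\top(z-B-F)^{-1}=x^\top(z-K)^{-1}=\frac{x^\top}{z-1}+o_P(1).$$
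Integration shows that $\hat c^\top$ is proportional to $\sum_{k\ge0}\varphi^\top F^k+o_P(1)$. The tail of this series is controlled by Proposition S2, since $\varphi^\top F^k=\varphi^\top BF^k$. By Lemma S4(b), its inner product with $\varphi$ tends to $1$ and its squared norm tends to $\sum_k\kappa^k=1/(1-\kappa)$. ∎

## S3 Proofs of the propositions

### S3.1 Proof of Proposition S1

We may assume that $\kappa$ is below a small constant, since otherwise $\mathcal E=\emptyset$ will do.

Consider $z$ with $|z|\ge1-5g/6$ and $|z-1|\ge g/6$. Put $G=FR(z)$ and
$$D(z)=\det(I-G)=\frac{\det(z-B-F)}{\det(z-B)}.$$
The rows of $G$ are independent with mean zero. By Lemma S3 and Minkowski's inequality, $\mathbb E|G_{ij}|^2\le C\kappa/n$. Lemma S2 then gives $\mathbb E|D(z)-1|^2\le C\kappa$.

The function $D-1$ is analytic in this region and vanishes at infinity. Cauchy's formula on the two boundary circles yields $\mathbb E\sup_\Omega|D-1|^2\le C\kappa$. Let $\mathcal E=\{\sup_\Omega|D-1|\le1/2\}$. On $\mathcal E$ there is no eigenvalue in $\Omega$, and Rouché's theorem gives exactly one in $|z-1|<g/3$.

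Since $(z-B-F)^{-1}=R(I-G)^{-1}$ and $\varphi^\top R=\varphi^\top/(z-1)$, on $\mathcal E$ we have
$$\Delta^\top=\oint\frac{\varphi^\top\{(I-G)^{-1}-I\}}{z-1}\,dz=\oint\frac{\varphi^\top(I-G)^{-1}G}{z-1}\,dz. \tag{S3}$$
For $\zeta$ as in (c), possibly complex, put $N=\varphi^\top\operatorname{adj}(I-G)\zeta$. On $\mathcal E$,
$$|\varphi^\top(I-G)^{-1}\zeta-\varphi^\top\zeta|\le2|N-\varphi^\top\zeta|+2|D-1|\,|\varphi^\top\zeta|.$$
By Lemma S2 and the Cauchy–Schwarz inequality, the right side has mean at most $C(\kappa\,\mathbb E\|\zeta\|^2/n)^{1/2}$. The first form of (S3) now gives (c).

For (b), use the second form with $\zeta=Gb$, for which $\mathbb E\|\zeta\|^2/n\le C\omega\|b\|^2$.

For (a), let $\zeta$ be column $j$ of $G$. Lemma S2 gives $\mathbb E|N|^2\le C\kappa/n$, so the $j$th coordinate of $\Delta$ has second moment at most $C\kappa/n$. Sum over $j$. The bound on $Q$ follows from Lemma S3. ∎

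### S3.2 Proof of Proposition S2

We reveal the rows in blocks. Given the earlier blocks, each new block is a small perturbation with independent rows, so the constants lost in Lemma S1 do no harm.

**(1) Set-up.** Append the rows of $\sqrt nB$ below $Z$, and pad with zero columns to obtain a $2n\times2n$ matrix, still called $Z$. Fix $r<r_0<1$ and an integer $m$. Split $\{1,\dots,n\}$ into $m$ blocks of nearly equal size. Let $T_t$ be the union of the first $t$ blocks, and put $r_t=r_0-t(r_0-r)/m$.

Write $\mathbb E_t$ and $\|\cdot\|_{6,t}$ for the expectation and the $L^6$ norm conditional on the rows in $T_t$. Define the conditional norm
$$[Y]_t=\Big(\sum_{i,j}\|Y_{ij}\|_{6,t}^4\Big)^{1/4}+\Big(\sum_i\|Y_{ii}\|_{6,t}^2\Big)^{1/2}.$$
Below, constants $C$ depend on neither $m$ nor $n$. Constants $\Lambda$ may depend on $m$ but not on $n$.

We construct events $\mathcal E_t$, determined by the rows in $T=T_t$, with $\limsup_n\mathbb P(\mathcal E_t^c)\le Ct/m^2$, on which
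$$I-zZ_T\ \text{is invertible for }|z|\le r_t,\qquad [Z_{T^c}Z_T^k]_t\le\Lambda_tr_t^{-k}\quad(k\ge0). \tag{S4}$$
For $t=0$ this follows from the moment bounds.

For $t=m$, the first statement gives $\rho(Z)<1/r$ for the original matrix. The second bounds the entrywise $\ell^4$ norm of $\sqrt nBZ^k$, which is at least $\|BZ^k\|_F$ by the Cauchy–Schwarz inequality. The limiting failure probability is at most $C/m$, and $m$ is arbitrary. It therefore suffices to prove the induction step.

**(2) The next block is small.** Work on $\mathcal E_t$. Let $H$ be the next block and $r'=(r_t+r_{t+1})/2$. For $|z|\le r'$ put
$$G(z)=zZ_{T^c}(I-zZ_T)^{-1}=\sum_{k\ge0}z^{k+1}Z_{T^c}Z_T^k.$$
Conditionally on the rows in $T$, the rows of $G$ are independent, and those in $H$ have mean zero. By (S4), $[G(z)]_t\le\Lambda$. Also, for a sufficiently large $k_0$ independent of $n$,
$$\sup_{|z|\le r'}[G_{HH}(z)]_t\le\Theta:=m^{-1/2}+\sum_{k\le k_0}r_0^k\,[(ZZ_T^k)_{HH}]_t.$$
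For $Y=(ZZ_T^k)_{HH}$, Hölder's inequality and Lemma S4(a) give
$$\mathbb E[Y]_t^6\le32\Big(|H|\sum_{i,j}\mathbb EY_{ij}^6+|H|^2\sum_i\mathbb EY_{ii}^6\Big)\le Cm^{-3}+o(1),$$
with $C$ independent of $k$. By Minkowski's inequality,
$$\limsup_n\mathbb E\Theta^6\le Cm^{-3}. \tag{S5}$$
The constant here does not involve $\Lambda_t$. This is what keeps the errors from accumulating.

Put $\vartheta=5e$. Discarding an event of limiting probability at most $Cm^{-3}$, we may assume $\vartheta\Theta^2\le1/2$.

**(3) Invertibility.** Let $V_{ij}=\|G_{ij}(z)\|_{6,t}^2$ and $D(z)=\det(I-G_{HH}(z))$. Both $\operatorname{tr}V_{HH}$ and $\|V_{HH}\|_F$ are at most $\Theta^2$. Hence $\operatorname{tr}(V_{HH}^k)\le\Theta^{2k}$ for all $k\ge1$. Decomposing permutations into cycles gives
$$\sum_{S\subseteq H}\vartheta^{|S|}\operatorname{per}V_{SS}\le\exp\sum_{k\ge1}\frac{\vartheta^k\operatorname{tr}(V_{HH}^k)}{k}\le\frac1{1-\vartheta\Theta^2}\le2. \tag{S6}$$
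By Lemma S1, $\|D(z)-1\|_{6,t}^2\le2\vartheta\Theta^2$.

The function $|D-1|^6$ is subharmonic. By the Poisson bound, its supremum on $|z|\le r_{t+1}$ is at most $Cm$ times its average on $|z|=r'$. By (S5) and Markov's inequality, $|D-1|\le1/2$ on the smaller disc, outside an event of limiting probability at most $Cm^{-2}$. The identity
$$I-zZ_{T\cup H}=(I-G_H)(I-zZ_T)$$
now gives the first part of (S4) at stage $t+1$.

**(4) The coefficient bound.** Let $G'$ be the analogue of $G$ at stage $t+1$. By the same identity, for $i\notin T\cup H$ and every $j$,
$$G'_{ij}=G_{ij}+G_{iH}(I-G_{HH})^{-1}G_{Hj}.$$
Thus $DG'_{ij}$ equals the bordered expansion of Lemma S1(c), which also defines it where $D=0$.

Each permutation in a bordered permanent consists of a path from row $i$ through $H$ to the border column, together with a permutation of the unused indices. Lemma S1 and (S6) therefore give
$$\|DG'_{ij}\|_{6,t}^2\le2e\,\{V_{ij}+\vartheta V_{iH}(I-\vartheta V_{HH})^{-1}V_{Hj}\}.$$
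The inverse has operator norm at most $2$. So the matrix on the right has Frobenius norm and trace bounded in terms of $[G]_t$. By Jensen's inequality,
$$\mathbb E_t[DG']_{t+1}\le[DG']_t\le\Lambda.$$
Outside an event of probability $m^{-2}$, the average of $[DG']_{t+1}$ on $|z|=r_{t+1}$ is at most $m^2\Lambda$. The factor $D$ is determined by the rows in $T_{t+1}$, and $|D|\ge1/2$. Cauchy's coefficient formula for $G'$ now gives the second part of (S4) at stage $t+1$. ∎

## S4 Technical lemmas

We use three published facts.

- A square matrix with positive entries becomes doubly stochastic after positive row and column scalings (Sinkhorn, 1964).
- A doubly stochastic $k\times k$ matrix has permanent at least $k!/k^k$ (Egorychev, 1981; Falikman, 1981).
- For $r\ge2$, complex $f\in L^r$ and any conditional expectation $\mathbb E'$, we have $\|f\|_r^2\le\|\mathbb E'f\|_r^2+(r-1)\|f-\mathbb E'f\|_r^2$ (Ricard and Xu, 2016).

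**Lemma S1.** *Let $r\ge2$.*

*(a) If a complex $k\times k$ matrix $Y$ has independent rows, then $\|\det Y\|_r^2\le e^k\operatorname{per}(\|Y_{ij}\|_r^2)$.*

*(b) Let $\xi_0,\dots,\xi_n$ be independent. For $S\subseteq\{1,\dots,n\}$, let $f_S$ be a function of $\xi_0$ and $(\xi_i)_{i\in S}$ that integrates to zero in each $\xi_i$, $i\in S$. Then $\|\sum_Sf_S\|_r^2\le\sum_S(r-1)^{|S|}\|f_S\|_r^2$.*

*(c) For a scalar $\alpha$, vectors $a,\zeta$ and a square matrix $G$,*
$$\alpha\det(I-G)+a^\top\operatorname{adj}(I-G)\zeta=\sum_S(-1)^{|S|}\det\begin{pmatrix}\alpha&a_S^\top\\ \zeta_S&G_{SS}\end{pmatrix}.$$

*Proof.* (a) We first show the deterministic inequality
$$|\det Y|^2\le\frac{k^k}{k!}\operatorname{per}(|Y_{ij}|^2).$$
Both sides transform in the same way under row and column scalings. By continuity and Sinkhorn's theorem, we may assume that $(|Y_{ij}|^2)$ is doubly stochastic. The left side is then at most one by Hadamard's inequality, and the right side is at least one.

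Now take $L^{r/2}$ norms. Use the triangle inequality, the independence of the factors in each term of the permanent, and $k^k/k!\le e^k$.

(b) Apply the Ricard–Xu inequality successively to the integrations over $\xi_1,\dots,\xi_n$.

(c) The left side is the determinant of $\begin{pmatrix}\alpha&a^\top\\-\zeta&I-G\end{pmatrix}$. Expand it linearly in every row but the first. ∎

**Lemma S2.** *Let the pairs $(G_i,\zeta_i)$ be independent with mean zero, and let $\mathbb E|G_{ij}|^2\le\gamma/n$ with $\gamma\le1/6$. Let $a$ be deterministic with $\|a\|_\infty\le L/\sqrt n$. Put $\nu=\mathbb E\|\zeta\|^2/n$. Then*
$$\mathbb E|\det(I-G)-1|^2\le C\gamma,\qquad \mathbb E|a^\top\zeta|^2\le L^2\nu,\qquad \mathbb E|a^\top\operatorname{adj}(I-G)\zeta-a^\top\zeta|^2\le CL^2\gamma\nu.$$

*Proof.* Use Lemma S1 with $r=2$. The first quantity is at most
$$\sum_{k\ge1}\binom nke^kk!\,(\gamma/n)^k\le\sum_{k\ge1}(e\gamma)^k.$$
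The second bound follows from independence.

For the third, take $\alpha=0$ in Lemma S1(c). The singletons sum to $a^\top\zeta$. A set $S$ of size $k$ contributes a second moment of at most
$$e^{k+1}\,\frac{kL^2}{n}\,(k-1)!\,(\gamma/n)^{k-1}\sum_{i\in S}\mathbb E|\zeta_i|^2.$$
Each $i$ lies in $\binom{n-1}{k-1}$ such sets, so their total is at most $L^2\nu\,ke^{k+1}\gamma^{k-1}$. Sum over $k\ge2$. ∎

**Lemma S3.** *Under Assumption 1, if $|z|\ge1-5g/6$ and $|z-1|\ge g/6$, then $\|R(z)\|$ and the $\ell^1$ norms of the columns of $R(z)$ are at most $C(L,g)$.*

*Proof.* The point $z$ is at distance at least $g/6$ from the spectrum, and $\|B\|_F\le L$. In a Schur basis, $z-B=\Gamma(I-N)$, where $\Gamma$ is diagonal with $\|\Gamma^{-1}\|\le6/g$, and $N$ is strictly upper triangular with $\|N\|_F\le6L/g$.

Partition the indices greedily into maximal consecutive intervals whose diagonal blocks of $N$ have Frobenius norm at most $1/2$. There are at most $4\|N\|_F^2+1$ intervals. Write $N=N_1+N_2$, with $N_1$ the block diagonal part. Then $\|(I-N_1)^{-1}\|\le2$, and $(I-N_1)^{-1}N_2$ is nilpotent of bounded order and has bounded norm. This bounds $\|R\|$.

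Finally, $R=z^{-1}(I+RB)$, so each column has $\ell^1$ norm at most $2(1+L\|R\|)$. ∎

**Lemma S4.** *Assume the conditions of Theorem 4(a), let $Z=E/(\sigma\sqrt n)$, and fix $k,l\ge0$.*

*(a) Let $H,T\subseteq\{1,\dots,n\}$ be disjoint with $|H|\asymp n$, and let $Y=ZZ_T^k$. The averages of $n^3\mathbb EY_{ij}^6$ over $i,j\in H$ and of $n^3\mathbb EY_{ii}^6$ over $i\in H$ are both at most $15\mu_6+o(1)$.*

*(b) If all $Z_{ij}$ have variance $1/n$, then $a^\top Z^k(Z^l)^\top b-1_{\{k=l\}}a^\top b\to0$ in $L^2$, uniformly over deterministic $a,b$ with entries bounded by $L/\sqrt n$.*

*Proof.* Let $\Sigma_i=\operatorname{Cov}(Z_i)$. For all $i,j$,
$$\sum_{j'}|\Sigma_i(j,j')|\le\{n\|\Sigma_i\|\,\Sigma_i(j,j)\}^{1/2}\le\sqrt{\tau/n}=o(1), \tag{S7}$$
whereas bounding each term by $1/n$ would give $1$. We expand moments as sums over walks and group the terms by their pattern of equal indices. There are finitely many patterns.

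(a) The sixth power involves six walks from $i$ to $j$, each with $k$ interior indices in $T$. Every term has expectation $O(n^{-3k-3})$. It vanishes unless each interior index occurs at least twice. Patterns with fewer than $3k$ distinct interior indices are negligible, so we may suppose that each occurs exactly twice.

Suppose the two visits to an index $s$ have different successors. At least one of these successors differs from $s$. It is a summation index, because the endpoints are averaged too. Sum over it using (S7) for row $s$, and bound the factors from all other rows by their moment bounds. This shows that the pattern is negligible.

In the remaining patterns, two visits to the same index have the same successor. Following successors to the endpoint, which is not in $T$, shows that the two visits are at the same distance from the end. Their walks coincide from there on. Applying this to the first interior index of each walk, the six walks form three identical pairs.

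There are at most 15 such pairings. Each has at most $n^{3k}$ labelings. The interior rows contribute at most $n^{-3k}$, and row $i$ contributes at most $\mu_6n^{-3}$.

(b) The bilinear form is a sum over two walks, of lengths $k$ and $l$, with a common endpoint. In its second moment each term is $O(n^{-k-l-2})$. A nonzero term has at most $k+l$ distinct row indices and two endpoints. So only those patterns matter in which each row index occurs exactly twice, and the two endpoints differ from each other and from all row indices.

As in (a), the bound (S7) removes the patterns with unequal successors. In the others, each walk of positive length coincides with the other walk that has the same endpoint. This forces $k=l$, and these terms sum to $(a^\top b)^2+o(1)$. The same count gives the first moment $1_{\{k=l\}}a^\top b+o(1)$. Together the two moments prove the claim. ∎
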